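\documentclass[a4paper,10pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lrm}{\mathrm{L}}
\newcommand{\x}{\boldsymbol{\tau}}
\newcommand{\y}{\boldsymbol{\sigma}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\dl}{\boldsymbol{\delta}}
\newcommand{\db}{\boldsymbol{d}}

\begin{document}

\begin{center}
\textbf{\Large Identifying a piecewise affine signal from its nonlinear observation -- a short proof and the optimal spacing}\\[\baselineskip]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In single-molecule studies of DNA replication, a piecewise affine timing profile is observed through a function with one concave and one convex branch. Lage, Pustelnik, Arbona, Audit and Gribonval proved that this observation is injective on non-negative profiles whose affine pieces are non-constant and have length at least $12$. We give a short, self-contained proof under the same assumption on the function. It inspects only the seven samples that start where two profiles first differ, and it ends with one midpoint inequality. The proof already works for pieces of length $7$. For continuous functions, one more observation lowers this length to $6$, and an example shows that $5$ is not enough.
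\end{abstract}

\section{Introduction}

\paragraph{Context} A pulse-chase experiment records when each position of a DNA molecule was replicated. The record is indirect: position $i$, replicated at time $\tau_i$, carries an amount $z_i=\psi(\tau_i)$ of the marker BrdU. The concentration $\psi$ rises and then falls, so one measurement can correspond to two different times. The identifiability question is whether these ambiguities disappear once the \emph{timing profile} $\x=(\tau_1,\dots,\tau_n)$ is known to be piecewise affine.

\paragraph{State-of-the-art} Lage et al.\ introduced this model and answered the question in their main theorem \cite[Proposition 1]{Lage}: the observation is injective on non-negative profiles whose pieces are non-constant and have length at least $12$. Their proof, the only earlier one that we know of, has two stages. The first treats two affine profiles on six or more samples. It sorts the samples into three classes according to the branches of $\psi$, and bounds the mixed class by pigeonhole and convexity. The second stage merges the breakpoints of two general profiles and sorts the resulting cells into long and short ones. It applies the first stage to each long cell, shows that each short cell lies between two long ones, and extends the equality across the short cells.

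A related two-valued ambiguity occurs when a real spline is recovered from unsigned samples \cite{Chen,Sun}. There the two branches are symmetric and a global sign is always lost. We use no result from that literature.

\paragraph{Contribution and outline} We replace the two stages by one local argument. Just after two profiles first separate, their difference is a broken line that leaves zero and turns at most once. It therefore returns to zero at most once, which leaves room for three consecutive samples that contradict convexity. No injectivity theorem for affine profiles is needed, nor a merged partition, a classification of cells or a gluing step.

The final contradiction, between a convex and a concave branch at three points, is due to Lage et al.\ \cite[proof of Lemma 2]{Lage}; we need only its midpoint form, and we prove it again. Passing to a first disagreement is the usual device of a minimal counterexample. What is new is that one short window then suffices, and that this window gives the optimal spacing.

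Section \ref{sec:model} fixes the notation. The whole proof of the theorem is in Section \ref{sec:proof}. The rest consists of complements on which that proof does not depend: Section \ref{sec:sharp} determines the optimal spacing, and Section \ref{sec:opt} deduces uniqueness for the two noiseless optimization problems of \cite{Lage}.

\section{DNA-Inverse Model}\label{sec:model}

\paragraph{Model:} Let $n\geq2$, and let $\psi:\R\to\R_+$ vanish on $(-\infty,0]$. A profile $\x\in\R^n$ is observed through
\[
\Psi(\x)=(\psi(\tau_1),\dots,\psi(\tau_n)).
\]
We identify a vector $\x$ with the function on the real interval $[1,n]$ whose graph is the broken line through the points $(i,\tau_i)$. At $i\in\{2,\dots,n-1\}$ its slope changes by
\[
(\Lrm\x)_i=\tau_{i-1}-2\tau_i+\tau_{i+1},
\]
and $i$ is a \emph{breakpoint} of $\x$ if this number is nonzero. We write $\mathcal{P}_C$ for the set of vectors with at most $C$ breakpoints.

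\paragraph{Assumption on the nonlinearity:} We keep the hypothesis of \cite[Proposition 1]{Lage} and its label.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\textbf{A.2}: For some $t_0>0$, the branches $\psi_0=\psi|_{[0,t_0]}$ and $\psi_1=\psi|_{[t_0,\infty)}$ are injective. One is convex and the other is concave, and at least one of them is strictly so.
\end{tcolorbox}

\section{Injectivity of $\Psi$}

\begin{definition}[Profiles with spacing $g$]
For an integer $g\geq2$, let $\mathcal{S}_g$ be the set of $\x\in\R_+^n$ such that $\tau_i\neq\tau_{i+1}$ for all $i<n$, and such that the breakpoints of $\x$ cut $[1,n]$ into intervals of length at least $g$.
\end{definition}

The first and last intervals are included in this condition, as they are in the proof of \cite[Proposition 1]{Lage}. That proposition states that $\Psi$ is injective on
\[
\mathcal{P}_C^{\geq}=\mathcal{P}_C\cap\mathcal{S}_{12}.
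\]

\subsection{Injectivity of $\Psi$ from the first disagreement}\label{sec:proof}

\begin{lemma}[One breakpoint, one zero]\label{lem:window}
Let $\x\neq\y$ belong to $\mathcal{S}_g$, put $\dl=\y-\x$, and let $j$ be the least index with $\delta_j\neq0$. Then the real interval $W=[j,j+g-1]$ lies in $[1,n]$, at most one of its interior points is a breakpoint of $\x$ or $\y$, and $\dl$ has at most one zero in $W$.
\end{lemma}

\begin{proof}
If $j\leq2$, then $W\subset[1,g+1]$, where both profiles are affine, and the claim follows from $\delta_j\neq0$.

If $j\geq3$, then $(\Lrm\dl)_{j-1}=\delta_j\neq0$, so $j-1$ is a breakpoint of one of the profiles. By the spacing condition, $[j-1,j+g-1]$ lies in $[1,n]$, that profile is affine on it, and the other has at most one breakpoint in its interior. On this interval, $\dl$ thus starts from $0$ with a nonzero slope and changes slope at most once. It can vanish again only after that change, and then at most once.
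\end{proof}

\begin{prop}[Injectivity of $\Psi$]\label{prop:main}
Under \textbf{(A.2)}, $\Psi$ is injective on $\mathcal{S}_7$. In particular, it is injective on $\mathcal{P}_C^{\geq}$ for every $C$.
\end{prop}

\begin{proof}
Suppose that $\x\neq\y$ in $\mathcal{S}_7$ have the same image $\z$, and take $W=[j,j+6]$ from Lemma \ref{lem:window}. Of the five integers $j+1,\dots,j+5$, at most one is a breakpoint, and at most three are at distance $\leq1$ from a zero of $\dl$ in $W$. Let $i$ be a remaining one. On $[i-1,i+1]$ both profiles are affine and they do not meet, say $\x<\y$. As each branch of $\psi$ is injective, $\psi(\tau_k)=\psi(\sigma_k)$ forces
\begin{equation}\label{eq:sides}
\tau_k<t_0<\sigma_k\qquad(k=i-1,\,i,\,i+1).
\end{equation}
Hence $(z_{i-1},z_i,z_{i+1})$ is the image of a non-constant arithmetic progression under $\psi_0$, and of another one under $\psi_1$. The convex branch gives $2z_i\leq z_{i-1}+z_{i+1}$, the concave branch gives $2z_i\geq z_{i-1}+z_{i+1}$, and one of these inequalities is strict. This is a contradiction.
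\end{proof}

\subsection{The spacing constraint and the DNA replication context}\label{sec:sharp}

With spacing $6$, the count above fails for only one configuration. Monotonicity excludes that configuration when $\psi$ is continuous, as a concentration is.

\begin{prop}[Optimal spacing]\label{prop:sharp}
If $\psi$ is continuous and satisfies \textbf{(A.2)}, then $\Psi$ is injective on $\mathcal{S}_6$. This statement is false with $\mathcal{S}_5$ in place of $\mathcal{S}_6$.
\end{prop}

\begin{proof}
Repeat the previous proof with $W=[j,j+5]$. It gives a contradiction unless one of $j+1,\dots,j+4$ is a breakpoint $b$ and the other three are $x-1,x,x+1$, where $\delta_x=0$. In that case the proof of Lemma \ref{lem:window} shows that $j\geq3$ and $b<x$, so $b=j+1$ and $x=j+3$. Since $\dl$ vanishes at $j-1$ and $j+3$ and changes slope only at $j+1$ in between,
\[
(\delta_j,\delta_{j+1},\delta_{j+2})=(h,2h,h),\qquad h\neq0.
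\]
Name the profiles so that $\x$ is affine on $W$, with slope $m\neq0$. As in \eqref{eq:sides}, $t_0$ strictly separates $\tau_j,\tau_{j+1},\tau_{j+2}$ from $\sigma_j,\sigma_{j+1},\sigma_{j+2}$. So $\sigma_j-\tau_{j+1}=h-m$ and $\sigma_{j+2}-\tau_{j+1}=h+m$ have a positive product, that is, $h^2>m^2$. But both branches are continuous and injective, hence strictly monotone. The triple $\sigma_j,\sigma_{j+1},\sigma_{j+2}$ is therefore strictly monotone, because $\tau_j,\tau_{j+1},\tau_{j+2}$ is. Its increments are $m+h$ and $m-h$, so $m^2>h^2$, a contradiction.

For the second claim, take $\psi(t)=\min\{t,\,25+2^{30-t}\}$ for $t\geq0$. The two expressions cross at a unique $t_0\in(28,29)$. The first branch is affine and increasing, and the second is strictly convex and decreasing, so \textbf{(A.2)} holds. Let $n=17$ and
\begin{align*}
\x&=(0,5,10,15,20,25,\ 26,27,28,29,30,\ 25,20,15,10,5,0),\\
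\y&=(0,5,10,15,20,25,\ 30,29,28,27,26,\ 25,20,15,10,5,0).
\end{align*}
Their breakpoints are $\{6,11\}$ and $\{7,12\}$, so both lie in $\mathcal{S}_5$. Since $\psi(26)=\psi(30)=26$ and $\psi(27)=\psi(29)=27$, they have the same image.
\end{proof}

This example has the qualitative shape of a pulse-chase experiment: a rise, followed by an exponential decay to a residual level. At the resolution of \cite[Section 3.3]{Lage}, Proposition \ref{prop:sharp} lowers the required distance between breakpoints from $1.2$~kb to $0.6$~kb.

\section{DNA-inverse optimization for a noiseless signal}\label{sec:opt}

In \cite{Lage}, injectivity is applied to two estimators of the timing profile. The first is
\begin{equation}\label{eq:P1}\tag{\textbf{P1}}
\min_{\x\in\mathcal{P}_C}\|\z-\Psi(\x)\|_2^2.
\end{equation}
The second requires each branch to be differentiable, with one-sided derivatives at the endpoints. Let $\mathcal{K}(\z)$ be the set of $\db\in\{0,1\}^n$ such that $z_i$ is in the range of $\psi_{d_i}$ for all $i$. With the Taylor weights $w_{\db,i}=\psi_{d_i}'(\psi_{d_i}^{-1}(z_i))$ of \cite[Section 4]{Lage}, the problem is
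\begin{equation}\label{eq:P2}\tag{\textbf{P2}}
\min_{(\x,\db)\in\mathcal{P}_C\times\mathcal{K}(\z)}\ \sum_{i=1}^n w_{\db,i}^2\bigl(\tau_i-\psi_{d_i}^{-1}(z_i)\bigr)^2.
\end{equation}
The next statement is \cite[Proposition 2]{Lage}. It is immediate from Proposition \ref{prop:main} when no weight vanishes. A vanishing weight removes a sample from \eqref{eq:P2}, a case that \cite{Lage} does not discuss in its proof. Lemma \ref{lem:window} covers this case too.

\begin{prop}[Noiseless case]
Assume \textbf{(A.2)}, let $\bar{\x}\in\mathcal{P}_C^{\geq}$ and put $\z=\Psi(\bar{\x})$. For each of \eqref{eq:P1} and \eqref{eq:P2}, the profile $\bar{\x}$ is optimal, and no other profile in $\mathcal{P}_C^{\geq}$ is.
\end{prop}

\begin{proof}
Both costs vanish at $\bar{\x}$, where for \eqref{eq:P2} we let $d_i$ name a branch whose domain contains $\bar\tau_i$. Proposition \ref{prop:main} then settles \eqref{eq:P1}.

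Let $(\y,\db)$ have zero cost in \eqref{eq:P2}, with $\y\in\mathcal{P}_C^{\geq}$. Then $\psi(\sigma_i)=z_i$ whenever $w_{\db,i}\neq0$. Each branch is strictly monotone and is convex or concave, so it has no interior critical point. Thus $w_{\db,i}=0$ implies $z_i\in\{\psi(0),\psi(t_0)\}$. This in turn implies $\bar\tau_i\in\{0,t_0\}$, because $t_0$ belongs to the domain of both branches, and the non-negative, strictly monotone function $\psi_1$ cannot take the value $\psi(0)=0$ on $(t_0,\infty)$.

Suppose that $\y\neq\bar{\x}$, and apply Lemma \ref{lem:window} with $g=12$. From the twelve integers of $W$, discard those with $\sigma_i=\bar\tau_i$ (at most one) and those with $\bar\tau_i\in\{0,t_0\}$ (at most four, since $\bar{\x}$ has at most two pieces on $W$, none constant). At least seven remain. The breakpoint and the zero, if present, cut $W$ into at most three intervals, so one of these contains three remaining integers $i_1<i_2<i_3$. On $[i_1,i_3]$ both profiles are affine and they do not meet. As in \eqref{eq:sides}, $t_0$ separates them at both endpoints, hence throughout. Therefore $\psi\circ\y-\psi\circ\bar{\x}$ is strictly convex or strictly concave on $[i_1,i_3]$. It vanishes at $i_1$, $i_2$ and $i_3$, which is impossible.
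\end{proof}

\section{Conclusion}

Identifiability in the DNA-Inverse model has a local explanation: two admissible profiles already have different observations within the seven samples that start at their first disagreement. This proves the theorem of Lage et al.\ with spacing $7$ in place of $12$ and no added hypothesis. Over all continuous nonlinearities satisfying \textbf{(A.2)}, the least spacing that guarantees injectivity is exactly $6$.

\end{document}
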